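# A One-Dimensional Test for Continuous and Lipschitz Selections of Solutions to Pseudomonotone Variational Inequalities on Polytopes

Claude

*Autonomous unpublished manuscript*

**Key words.** Variational inequalities, continuous selection, Lipschitz selection, pseudomonotonicity, metric projection

**AMS subject classifications.** 90C33, 90C31, 54C65

**Abstract.** Consider a variational inequality whose continuous, pseudomonotone mapping depends on a parameter in a metric space and whose feasible set is a polytope $\{x : Ax\le b\}$. We determine the mappings for which, whatever the matrix $A$, a solution can be selected continuously in the parameter and in $b$. This is possible if and only if it is possible on each family of parallel line segments, and the latter property amounts to a sign condition along lines. The same reduction holds for Lipschitz selections, with no uniformity required over the directions of the segments. Neither solution uniqueness nor lower semicontinuity of the solution map is needed, and the continuous selections persist on bounded sets defined by convex real-analytic inequalities. Specializing the test, we obtain a necessary and sufficient condition for a monotone affine problem with a varying matrix to have continuous selections for every $A$. We also show that a real-analytic mapping on $\mathbb R^n$ has such selections for every $A$ and every added constant vector exactly when it is strictly monotone-composite. The underlying selection principle further shows that if all lines of a normed space have continuous (respectively, Lipschitz) metric selections, then so do all finite-dimensional subspaces.

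## 1. Introduction

Hierarchical and dynamic equilibrium models often contain a variational inequality (VI) whose data are set by another part of the model. In a game with several leaders, for instance, the leaders' decisions determine the costs and resources of the followers. To eliminate the VI from such a model, one needs a solution that depends continuously on its data. When solutions are not unique, it is not evident that they can be chosen in this way.

Han and Pang [10] showed that they can for two classes of mappings: affine mappings with a positive semidefinite-plus matrix, and Lipschitz strongly monotone-composite mappings. For these, a solution over $\{x: Ax\le b\}$ can be chosen as a Lipschitz function of $b$, for every $A$ for which the problem is solvable. Their work raises the question of which mappings have such a property. They also left open the treatment of nonlinear constraints and of a singular matrix that varies with the parameter.

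This paper answers the first question for pseudomonotone mappings on polytopes and applies the answer to the other two. There is an elementary obstruction to continuous selection. A segment may be approximated both by parallel segments on which the solution must be the left endpoint and by parallel segments on which it must be the right endpoint. We prove that once this obstruction is absent, continuous selections exist on polytopes of every dimension and shape. A quantitative form of the same obstruction decides the existence of Lipschitz selections.

## 2. Definitions and a Review of the Literature

For a closed convex set $K\subseteq\mathbb R^n$ and a continuous $G:\mathbb R^n\to\mathbb R^n$, let
$$\mathrm{SOL}(G,K)\triangleq\{x\in K : G(x)^\top(y-x)\ge0\ \ \forall y\in K\}.$$
The mapping $G$ is *pseudomonotone* if $G(x)^\top(y-x)\ge0$ implies $G(y)^\top(y-x)\ge0$. Monotone mappings are pseudomonotone. If $G$ is pseudomonotone and $K$ is nonempty and compact, then $\mathrm{SOL}(G,K)$ is nonempty, compact and convex [7, Sections 2.2–2.3]. A matrix $Q$ is *psd+* if it is positive semidefinite and $d^\top Qd=0$ implies $Qd=0$, or equivalently $Q^\top d=0$.

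Write $P(b,A)\triangleq\{x:Ax\le b\}$. We call $A$ *bounding* if $P(0,A)=\{0\}$, so that every nonempty $P(b,A)$ is a polytope. Throughout, $(C,\rho)$ is a metric space and $F:\mathbb R^n\times C\to\mathbb R^n$ is continuous. We call $F$ pseudomonotone if every $F(\bullet,c)$ is. Products of metric spaces carry the sum metric. The map of interest is
$$S_A(c,b)\triangleq\mathrm{SOL}(F(\bullet,c),P(b,A)),\qquad (c,b)\in C\times\operatorname{dom}P(\bullet,A).$$

Let $\mathbb S$ be the Euclidean unit sphere, and let $\Pi_d\triangleq I-dd^\top$ for $d\in\mathbb S$.

**Definition 2.1.** Let $d\in\mathbb S$. Let $Z_d^+$ and $Z_d^-$ be the closures in $\mathbb R^n\times C$ of $\{d^\top F>0\}$ and $\{d^\top F<0\}$, respectively. The mapping $F$

- has a *reversal* in the direction $d$ if $(x,c)\in Z_d^+$ and $(x+td,c)\in Z_d^-$ for some $x$, $c$ and $t>0$;
- satisfies the *cone condition* in the direction $d$, with constant $\kappa_d\ge0$, if
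$$d^\top F(x,c)>0>d^\top F(y,c')\ \Longrightarrow\ d^\top(y-x)\le\kappa_d\big[\|\Pi_d(y-x)\|+\rho(c,c')\big].\tag{2.1}$$

We use two published selection theorems.

**Theorem 2.2** (Michael [12]). A lower semicontinuous map from a metric space to the nonempty closed convex subsets of $\mathbb R^n$ has a continuous selection.

**Theorem 2.3** (Fefferman and Shvartsman [8]). There is a constant $\gamma_n$ with the following property. Let $S$ map a metric space to the nonempty compact convex subsets of $\mathbb R^n$. If the restriction of $S$ to each set of at most $2^n$ points has a $\lambda$-Lipschitz selection, then $S$ has a $\gamma_n\lambda$-Lipschitz selection.

Most of the sensitivity theory of VIs concerns the whole solution map. Locally unique Lipschitz solutions are studied in [6, 11, 15]. Lipschitz properties of set-valued solution maps relative to a set of parameters are studied in [13, 14]. The continuity of feasible sets defined by convex analytic inequalities is treated in [1]. The selection results closest to ours are Theorem 5.6, Corollary 5.7 and Theorem 6.2 of [10]. Their proofs split the VI into a linear program and a strongly monotone problem, which requires the composite structure.

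Approximation theory has a parallel line of work. Brown [2] studied the normed spaces whose metric projections onto finite-dimensional subspaces are all lower semicontinuous. He later analyzed selections by passing to lower semicontinuous submaps [3]. Deutsch and Kenderov [5] characterized the existence of continuous selections for maps into the line. Brown, Deutsch, Indumathi and Kenderov [4] characterized the spaces in which every line has a continuous metric selection. Our Proposition 5.2 is a one-dimensional result of this type. We are not aware of an earlier result that passes from lines to higher dimensions in the absence of lower semicontinuity.

## 3. Contributions of the Paper

- **An exact test for continuous selection.** For pseudomonotone $F$, the map $S_A$ has a continuous selection for every bounding $A$ if and only if $F$ has no reversal (Theorem 6.4). The same condition suffices on bounded sets defined by convex real-analytic inequalities, without a constraint qualification.

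- **An exact test for Lipschitz selection.** For pseudomonotone $F$, the map $S_A$ has a Lipschitz selection for every bounding $A$ if and only if the cone condition holds in every direction (Theorem 6.5). The constants $\kappa_d$ may be unbounded on $\mathbb S$.

- **Converses and new classes.** Among affine mappings, those with a psd+ matrix are the only ones with continuous selections for every bounding $A$. Among real-analytic mappings, the composite structure is necessary if every constant vector may be added. Outside the analytic class there are further examples, including some whose solution maps are not lower semicontinuous (Sections 7 and 8).

- **Varying matrices.** For $F(x,c)=Q(c)x+q(c)$ with $Q(c)$ positive semidefinite, the test becomes an explicit condition on $(Q,q)$ that allows the rank of $Q(c)$ to change (Theorem 8.1).

The necessity statements concern the family of all bounding matrices. A particular $S_A$ may have a selection even though $F$ fails the test.

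## 4. A Selection Principle for Convex-Valued Maps

In this section $(\Xi,\rho)$ is a metric space and $S:\Xi\rightrightarrows\mathbb R^n$ has nonempty compact convex values. A selection produces a point of $S(\xi)$ from $\xi$ alone. We show that it suffices to produce one from $\xi$ together with $n-1$ coordinates of a point that is already in $S(\xi)$, provided this can be done in every orthogonal coordinate system.

**Definition 4.1.** For $d\in\mathbb S$, a *$d$-merger* for $S$ is a map $R_d:\operatorname{gph}S\to\mathbb R^n$ such that $R_d(\xi,x)\in S(\xi)$ and $R_d(\xi,x)$ depends only on $(\xi,\Pi_dx)$. It is an *$L_d$-Lipschitz merger* if
$$\|R_d(\xi,x)-R_d(\xi',x')\|\le L_d\big[\rho(\xi,\xi')+\|\Pi_d(x-x')\|\big]\quad\text{on }\operatorname{gph}S.\tag{4.1}$$

The proof of the continuous case borrows from topological dynamics the observation that a proximal system has only one minimal set; see [9].

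**Theorem 4.2.** Let $S$ be locally bounded with closed graph. Let $\mathcal D\subseteq\mathbb S$ contain $(x-y)/\|x-y\|$ whenever $x\ne y$ belong to the same set $S(\xi)$. If $S$ has a continuous $d$-merger $R_d$ for each $d\in\mathcal D$, then $S$ has a continuous selection.

*Proof.* Call a nonempty closed set $T\subseteq S(\xi)$ *invariant* if $R_d(\xi,T)\subseteq T$ for all $d\in\mathcal D$. The set $S(\xi)$ is invariant.

Any two invariant subsets $T,T'$ of $S(\xi)$ meet. Indeed, take $x\in T$ and $y\in T'$. If $x\neq y$ and $d$ is the direction of $x-y$, then
$$R_d(\xi,x)=R_d(\xi,y)\in T\cap T'.$$
Thus $T\cap T'$ is again invariant. By compactness, the intersection $S_*(\xi)$ of all invariant subsets is nonempty, and it is the smallest invariant subset of $S(\xi)$.

We claim that $S_*$ is lower semicontinuous. Otherwise there are $\bar x\in S_*(\xi)$, $\varepsilon>0$ and $\xi^k\to\xi$ with $\operatorname{dist}(\bar x,S_*(\xi^k))\ge\varepsilon$ for all $k$. Let $T$ be the set of cluster points of sequences $x^k\in S_*(\xi^k)$. It is closed, it is nonempty by local boundedness, and it lies in $S(\xi)$ because the graph is closed. If $x^k\to x$ along a subsequence, then along that subsequence
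$$S_*(\xi^k)\ni R_d(\xi^k,x^k)\to R_d(\xi,x).$$
Hence $T$ is invariant and must contain $\bar x$, a contradiction.

The convex hull of $S_*$ is therefore lower semicontinuous, and its values are compact convex subsets of the values of $S$. Theorem 2.2 completes the proof. □

The Lipschitz case needs a different argument, since a merger that brings one pair of points together may push other pairs apart by an uncontrolled factor.

**Lemma 4.3.** Suppose that $S$ has an $L_d$-Lipschitz $d$-merger for each $d\in\mathbb S$. For every $k$ there is a constant $\lambda_k$, depending only on $k$ and the family $\{L_d\}$, such that the restriction of $S$ to any $k$ points has a $\lambda_k$-Lipschitz selection.

*Proof.* Fix distinct points $\xi^1,\dots,\xi^k$, and consider configurations $(x^1,\dots,x^k)$ with $x^i\in S(\xi^i)$. The *move* $d$ replaces every $x^i$ by $R_d(\xi^i,x^i)$. Its *cost* is $\Lambda_d\triangleq1+L_d$, and the cost of a sequence of moves is the product of their costs.

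Number the pairs $\{i,j\}$ from $1$ to $M=\binom k2$. To pair number $e$ attach
$$u_e\triangleq1+\frac{\|x^i-x^j\|}{\rho(\xi^i,\xi^j)}.$$
By (4.1), the value of $u_e$ after the move $d$ is at most
$$\Lambda_d\left(1+\frac{\|\Pi_d(x^i-x^j)\|}{\rho(\xi^i,\xi^j)}\right).$$
This has two consequences:

(i) a sequence of moves multiplies each $u_e$ by at most its cost;

(ii) if the unit vector along $x^i-x^j$ is within distance $\theta$ of $d$, then the move $d$ turns $u_e$ into a number at most $\Lambda_d(1+\theta u_e)$.

We prove the following claim by induction on $m\le M$.

*There are a constant $B_m\ge1$ and a function $\Phi_m:[1,\infty)\to[1,\infty)$, depending only on $m$ and $\{L_d\}$, such that any configuration with $u_1,\dots,u_m\le U$ can be brought to one with $u_1,\dots,u_m\le B_m$ at cost at most $\Phi_m(U)$.*

For $m=0$, take $B_0=1$ and $\Phi_0\equiv1$. Assume the claim for $m-1$. For each $d\in\mathbb S$, set
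$$H_d\triangleq\Phi_{m-1}(\Lambda_dB_{m-1}),\qquad\theta_d\triangleq\frac1{4\Lambda_dH_d}.$$
Choose a finite set $\mathcal D_m\subseteq\mathbb S$ such that the open balls with centers $d\in\mathcal D_m$ and radii $\theta_d$ cover $\mathbb S$. Let $H\triangleq\max_{d\in\mathcal D_m}\Lambda_dH_d$.

Start from a configuration with $u_1,\dots,u_m\le U$. By the induction hypothesis and (i), at cost at most $\Phi_{m-1}(U)$ we reach
$$u_1,\dots,u_{m-1}\le B_{m-1},\qquad u_m\le V\triangleq U\,\Phi_{m-1}(U).$$

As long as $u_m>4H$, perform the following round. Pick $d\in\mathcal D_m$ within distance $\theta_d$ of the direction of the $m$th difference, and make the move $d$. The first $m-1$ quantities are now at most $\Lambda_dB_{m-1}$. Use the induction hypothesis to restore their bound $B_{m-1}$, at cost at most $H_d$.

The round costs at most $H$. By (i) and (ii), the new value of $u_m$ is at most
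$$H_d\Lambda_d(1+\theta_du_m)\le H+\tfrac14u_m<\tfrac12u_m.$$
There are consequently at most $\log_2V$ rounds. The claim holds with
$$B_m=\max(B_{m-1},4H),\qquad\Phi_m(U)=\Phi_{m-1}(U)\,H^{\log_2V}.$$
Applying it with $m=M$ to any initial configuration gives $\lambda_k=B_M$. □

Lemma 4.3 for $k\le2^n$ verifies the hypothesis of Theorem 2.3, and so we obtain the following.

**Theorem 4.4.** If $S$ has an $L_d$-Lipschitz $d$-merger for each $d\in\mathbb S$, then $S$ has a Lipschitz selection whose constant depends only on $n$ and $\{L_d\}$. □

A first application is to best approximation. A *metric selection* for a subspace of a normed space assigns to each vector a nearest point in the subspace.

**Corollary 4.5.** If every one-dimensional subspace of a real normed space $X$ has a continuous (respectively, Lipschitz) metric selection, then so does every finite-dimensional subspace.

*Proof.* Identify the subspace with $\mathbb R^n$, and let $S(\xi)$ be the set of its points nearest to $\xi\in X$. This map is locally bounded, with closed graph and nonempty compact convex values. If $s_d$ is a metric selection for $\mathbb Rd$, put
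$$R_d(\xi,x)\triangleq\Pi_dx+s_d(\xi-\Pi_dx).$$
This is a point nearest to $\xi$ on the line $x+\mathbb Rd$, so it belongs to $S(\xi)$ when $x$ does. Apply Theorem 4.2 or Theorem 4.4. □

## 5. The VI on a Segment

A *$d$-segment* is a segment $[x,y]$ with $y-x\in\mathbb R_+d$. The distance between $d$-segments $[x,y]$ and $[x',y']$ is $\|x-x'\|+\|y-y'\|$. A *$d$-rule* is a function $\sigma$ such that
$$\sigma(c,J)\in\mathrm{SOL}(F(\bullet,c),J)$$
for every $c\in C$ and every $d$-segment $J$.

**Lemma 5.1.** Let $\sigma$ be a continuous $d$-rule, and let $z$ belong to the $d$-segment $[x,y]$. If $d^\top F(z,c)>0$, then $\sigma(c,[x,y])\in[x,z]$. If $d^\top F(z,c)<0$, then $\sigma(c,[x,y])\in[z,y]$.

*Proof.* The two assertions are symmetric, and we prove the first. Suppose that $z\neq x$. For $y'\in[z,y]$, the point $z$ does not solve the VI on $[x,y']$. Hence the continuous function $y'\mapsto d^\top(\sigma(c,[x,y'])-z)$ has no zero. It is negative at $y'=z$, and therefore also at $y'=y$.

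If $z=x\ne y$, apply this to points of $(x,y]$ tending to $x$. The case $x=y$ is trivial. □

Rules can be built from thresholds. Write $x=u+td$ with $u\in d^\perp$. A *threshold* is a function $\mu:d^\perp\times C\to[-\infty,\infty]$ such that
$$d^\top F(u+td,c)>0\Rightarrow t\ge\mu(u,c),\qquad d^\top F(u+td,c)<0\Rightarrow t\le\mu(u,c).$$
Given a threshold, define
$$\sigma(c,[u+t^-d,\,u+t^+d])\triangleq u+t^*d,\qquad t^*\triangleq\operatorname{median}\{t^-,\mu(u,c),t^+\}.\tag{5.1}$$
If $t^*<t^+$, then $t^*\ge\mu(u,c)$, so $d^\top F(u+t^*d,c)\ge0$ by continuity. Similarly, $d^\top F(u+t^*d,c)\le0$ if $t^*>t^-$. Thus (5.1) is a $d$-rule.

**Proposition 5.2.** If a continuous $d$-rule exists, then $F$ has no reversal in the direction $d$. The converse holds if $F$ is pseudomonotone.

*Proof.* Let $\sigma$ be a continuous $d$-rule. Suppose that $(x,c)\in Z_d^+$ and $(y,c)\in Z_d^-$, where $y=x+td$ and $t>0$. Take $(x^k,c^k)\to(x,c)$ with $d^\top F(x^k,c^k)>0$. Lemma 5.1 gives $\sigma(c^k,[x^k,x^k+td])=x^k$, so $\sigma(c,[x,y])=x$. The same argument at $y$ gives $\sigma(c,[x,y])=y$, which is impossible.

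For the converse, define
$$\alpha(u,c)\triangleq\inf\{t:(u+td,c)\in Z_d^+\},\qquad\beta(u,c)\triangleq\sup\{t:(u+td,c)\in Z_d^-\}.$$
By pseudomonotonicity, $d^\top F(x,c)>0$ implies $d^\top F(x+td,c)>0$ for all $t>0$. So $Z_d^+$ is stable under translation by $\mathbb R_+d$, and
$$\{\alpha\le t\}=\{(u,c):(u+td,c)\in Z_d^+\}$$
is closed. Thus $\alpha$ is lower semicontinuous. Likewise $\beta$ is upper semicontinuous, and the absence of reversals gives $\beta\le\alpha$.

After identifying $[-\infty,\infty]$ with a compact interval, Theorem 2.2 provides a continuous $\mu$ with $\beta\le\mu\le\alpha$. This is a threshold, and the rule (5.1) is continuous. □

**Proposition 5.3.** If an $L$-Lipschitz $d$-rule exists, then (2.1) holds with $\kappa_d=2L$. Conversely, (2.1) yields a $(2+\kappa_d)$-Lipschitz $d$-rule.

*Proof.* Suppose that $d^\top F(x,c)>0>d^\top F(y,c')$ and $t\triangleq d^\top(y-x)>0$. By Lemma 5.1,
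$$\sigma(c,[x,x+td])=x,\qquad\sigma(c',[y-td,y])=y.$$
The two segments are at distance $2\|\Pi_d(y-x)\|$. Since $t\le\|y-x\|$, (2.1) follows with $\kappa_d=2L$.

Conversely, assume (2.1). If $d^\top F$ is never negative, take $\mu\equiv-\infty$. Otherwise, if it is never positive, take $\mu\equiv+\infty$. In the remaining case use the McShane formula
$$\mu(u,c)\triangleq\inf\big\{t'+\kappa_d[\|u-u'\|+\rho(c,c')]\ :\ u'\in d^\perp,\ d^\top F(u'+t'd,c')>0\big\}.$$
By (2.1), $\mu$ is a threshold and is finite at any $(u,c)$ whose line contains a point with $d^\top F<0$. As an infimum of $\kappa_d$-Lipschitz functions, it is then finite everywhere and $\kappa_d$-Lipschitz. In each case (5.1) has the stated constant. □

## 6. Selection Without Lower Semicontinuity

We now turn a $d$-rule into a $d$-merger. Given a solution, we draw the chord of the feasible set through it in the direction $d$ and apply the rule to that chord.

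**Step 1 (The rule preserves solutions).** A solution on a chord need not solve the VI on the whole set, even if the chord passes through a solution. The next lemma shows that the point chosen by a *continuous* rule does. Its last step is a variant of Minty's argument.

**Lemma 6.1.** Let $F$ be pseudomonotone, $\sigma$ a continuous $d$-rule, and $K$ compact and convex. If $x\in\mathrm{SOL}(F(\bullet,c),K)$ and $J=K\cap(x+\mathbb Rd)$, then $\sigma(c,J)\in\mathrm{SOL}(F(\bullet,c),K)$.

*Proof.* We suppress $c$ and write $\sigma(J)=x+td$. There is nothing to prove if $t=0$, and by symmetry we may assume $t>0$. Fix $w\in K$ and $z=x+sd$ with $0<s<t$. For $\varepsilon\in(0,1)$, the $d$-segment $J_\varepsilon\triangleq(1-\varepsilon)J+\varepsilon w$ lies in $K$ and contains $z_\varepsilon\triangleq z+\varepsilon(w-z)$.

As $\varepsilon\downarrow0$, we have $d^\top(\sigma(J_\varepsilon)-z_\varepsilon)\to t-s>0$. Lemma 5.1 therefore gives $d^\top F(z_\varepsilon)\le0$ for small $\varepsilon$. Since $x$ is a solution and $F$ is pseudomonotone,
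$$0\le F(z_\varepsilon)^\top(z_\varepsilon-x)=s\,d^\top F(z_\varepsilon)+\varepsilon F(z_\varepsilon)^\top(w-z)\le\varepsilon F(z_\varepsilon)^\top(w-z).$$
Dividing by $\varepsilon$ and passing to the limit gives $F(z)^\top(w-z)\ge0$. Finally, let $s\uparrow t$. □

**Step 2 (The chords vary continuously).** Call $g:\mathbb R^n\to\mathbb R^m$ *admissible* if its components are convex and real-analytic and all the sets $K(b)\triangleq\{x:g(x)\le b\}$ are bounded. For a bounding $A$, the function $g(x)=Ax$ is admissible. For $x\in K(b)$, put
$$J_d(b,x)\triangleq K(b)\cap(x+\mathbb Rd).$$

**Lemma 6.2.** If $g$ is admissible, then $J_d$ is continuous on $\operatorname{gph}K$. If $g(x)=Ax$ with $A$ bounding, then $J_d(b,x)$ is a Lipschitz function of $(b,\Pi_dx)$.

*Proof.* In the linear case, let $u=\Pi_dx$. The endpoints of the chord are $u+t^\pm d$, where
$$t^+=\min_{i:\,A_id>0}\frac{b_i-A_iu}{A_id},\qquad t^-=\max_{i:\,A_id<0}\frac{b_i-A_iu}{A_id}.$$
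Both index sets are nonempty because $A$ is bounding. This proves the second assertion.

In general, the forward endpoint is $x+(\min_i\tau_i)d$, where
$$\tau_i(b,x)\triangleq\sup\{t\ge0:g_i(x+td)\le b_i\}\in[0,\infty].$$
It suffices to prove that each $\tau_i$ is continuous; the other endpoint is treated with $-d$.

Suppose first that $g_i$ is strictly convex on every line parallel to $d$. Then $g_i(x+td)<b_i$ for $0<t<\tau_i$, and $g_i(x+td)>b_i$ for $t>\tau_i$. For fixed $t$, these strict inequalities persist under small changes of $(b,x)$, so $\tau_i$ is continuous.

Otherwise $g_i$ is affine on a nondegenerate $d$-segment, and hence on the whole line by analyticity. A finite convex function that is affine on a line is affine, with the same slope $s$, on every parallel line. Then $\tau_i=(b_i-g_i(x))/s$ if $s>0$, and $\tau_i=\infty$ if $s\le0$. □

**Final step (The merger).** For admissible $g$, let $S_g(c,b)\triangleq\mathrm{SOL}(F(\bullet,c),K(b))$ on $C\times\operatorname{dom}K$. If $F$ is pseudomonotone and $\sigma_d$ is a continuous $d$-rule, the two lemmas show that
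$$R_d((c,b),x)\triangleq\sigma_d(c,J_d(b,x))\tag{6.1}$$
is a continuous $d$-merger for $S_g$. We first record the consequence for a single constraint system.

**Proposition 6.3.** Let $F$ be pseudomonotone and $g$ admissible. Suppose that $F$ has no reversal in the direction of $x-y$ whenever $x\ne y$ belong to the same set $S_g(c,b)$. Then $S_g$ has a continuous selection.

*Proof.* The map $S_g$ is locally bounded, because $K(b')\subseteq K(b+\mathbf 1)$ for $b'$ near $b$.

To see that its graph is closed, let $x^k\in S_g(c^k,b^k)$ and $(c^k,b^k,x^k)\to(c,b,x)$. Then $x\in K(b)$. Every $w\in K(b)$ lies on a chord through $x$, so by Lemma 6.2 it is a limit of points $w^k\in K(b^k)$. Passing to the limit in $F(x^k,c^k)^\top(w^k-x^k)\ge0$ shows that $x\in S_g(c,b)$.

Proposition 5.2 and (6.1) supply the mergers required by Theorem 4.2. □

**Theorem 6.4.** For pseudomonotone $F$, the following statements are equivalent:

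(A) $S_A$ has a continuous selection for every bounding $A$;

(A′) $S_g$ has a continuous selection for every admissible $g$;

(B) a continuous $d$-rule exists for every $d\in\mathbb S$;

(C) $F$ has no reversal in any direction.

The implications (A) ⇒ (B) ⇒ (C) hold without pseudomonotonicity.

*Proof.* Assume (A). Let $O$ be an orthogonal matrix with first row $d^\top$, and let
$$A_d\triangleq\begin{bmatrix}O\\-O\end{bmatrix}.$$
A $d$-segment $[x,y]$ equals $P(b,A_d)$ for $b=(Oy,-Ox)$. A selection of $S_{A_d}$ therefore restricts to a $d$-rule, which proves (B).

Proposition 5.2 gives (B) ⇒ (C), Proposition 6.3 gives (C) ⇒ (A′), and (A) is a special case of (A′). □

**Theorem 6.5.** For pseudomonotone $F$, the following statements are equivalent:

(A) $S_A$ has a Lipschitz selection for every bounding $A$;

(B) a Lipschitz $d$-rule exists for every $d\in\mathbb S$;

(C) $F$ satisfies the cone condition in every direction.

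Under (C), the Lipschitz constant in (A) can be chosen to depend only on $A$ and $\{\kappa_d\}$. The implications (A) ⇒ (B) ⇒ (C) hold without pseudomonotonicity.

*Proof.* An $L$-Lipschitz selection of $S_{A_d}$ restricts to an $L$-Lipschitz $d$-rule, so (A) implies (B). Proposition 5.3 shows that (B) and (C) are equivalent.

Under (C), use the rules of Proposition 5.3 in (6.1). By Lemma 6.2, the resulting mergers satisfy (4.1) with $L_d$ depending only on $A$, $d$ and $\kappa_d$. Theorem 4.4 now gives (A). □

On unbounded polyhedra, the only additional issue is the size of the solutions.

**Corollary 6.6.** Let $F$ be pseudomonotone and satisfy (C) of Theorem 6.4 (respectively, of Theorem 6.5). Let $A$ be arbitrary, and let $\Xi$ be a set of pairs $(c,b)$ on which $S_A$ is nonempty. Then $S_A$ has a continuous (respectively, Lipschitz) selection on $\Xi$ if and only if $\operatorname{dist}(0,S_A)\le r$ for some continuous (respectively, Lipschitz) function $r$ on $\Xi$.

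*Proof.* For necessity, let $r$ be the norm of the selection.

For sufficiency, add the constraints $|x_j|\le r(c,b)+1$. The enlarged matrix is bounding, so the truncated VI has a selection $y(c,b)$ of the required regularity. Let $x^0\in S_A(c,b)$ have norm at most $r(c,b)$. By convexity of the solution set, all points of $[x^0,y(c,b)]$ solve the truncated VI. The points $x^0+\tau(y(c,b)-x^0)$ with $0\le\tau<1$ satisfy the added constraints strictly, so they solve the original VI. Their limit $y(c,b)$ does too. □

**Remarks.** The mappings of [10, Theorem 6.2] have the form
$$F(x,c)=E^\top[h+G(Ex+e)]+a,\qquad c=(h,e),$$
with $G$ Lipschitz and strongly monotone. If $Ed=0$, then $d^\top F$ is constant. Otherwise $d^\top F$ is Lipschitz in $(x,c)$ and increases along $d$ at a rate bounded away from zero. In both cases (2.1) holds. On polytopes, Theorem 6.5 thus contains the Lipschitz assertions of [10, Sections 5 and 6]. It does not give the piecewise affine form obtained there for affine problems.

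## 7. The Role of Monotonicity and Composite Structure

In this section $F:\mathbb R^n\to\mathbb R^n$ is continuous and only $b$ varies. No monotonicity is assumed. We say that $F$ has the *selection property* if $S_A$ has a continuous selection for every bounding $A$.

**Proposition 7.1.**

(a) If $F$ has no zero, then $F$ has the selection property if and only if it has no reversal. In that case $F$ is pseudomonotone.

(b) All the mappings $q+F$, $q\in\mathbb R^n$, have the selection property if and only if none has a reversal. In that case $F$ is monotone.

*Proof.* By Theorem 6.4, it suffices to derive the stated monotonicity from the absence of reversals.

(a) Let $F(x)^\top(y-x)\ge0$ and $y_\varepsilon=y+\varepsilon F(x)$ with $\varepsilon>0$. Then $F(x)^\top(y_\varepsilon-x)>0$. As there is no reversal, $F(y_\varepsilon)^\top(y_\varepsilon-x)\ge0$. Let $\varepsilon\downarrow0$.

(b) If $d^\top F(x)>d^\top F(x+td)$ with $t>0$, then adding a suitable $q$ makes the first value positive and the second negative. This is a reversal. □

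Lipschitz selection with a constant independent of $q$ has a particularly simple description.

**Theorem 7.2.** The following statements are equivalent:

(A) for every bounding $A$ there is $L$ such that, for every $q$, the map $b\mapsto\mathrm{SOL}(q+F,P(b,A))$ has an $L$-Lipschitz selection;

(B) every $d\in\mathbb S$ has a neighborhood $N$ in $\mathbb R^n$ such that $t\mapsto d^\top F(x+th)$ is nondecreasing for all $x\in\mathbb R^n$ and $h\in N$.

*Proof.* Statement (B) says that for each $d$ there is $\kappa_d$ such that
$$d^\top(y-x)>\kappa_d\|\Pi_d(y-x)\|\ \Longrightarrow\ d^\top F(y)\ge d^\top F(x).$$
This holds exactly when all the mappings $q+F$ satisfy (2.1) with the same $\kappa_d$. Hence (A) implies (B), by Proposition 5.3 and the matrices $A_d$. Conversely, (B) with $h=d$ shows that $F$ is monotone, and Theorem 6.5 gives (A). □

The class in (B) is closed under sums and under $G\mapsto E^\top G(E\bullet+e)$. It contains the Lipschitz strongly monotone mappings and all continuous nondecreasing functions of one variable. It also contains the continuous piecewise affine mappings whose finitely many matrices are psd+, since each such matrix satisfies $Q^\top d=0$ or $d^\top Qd>0$.

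For analytic mappings, a composite structure like that of [10] cannot be avoided.

**Theorem 7.3.** Let $F$ be real-analytic on $\mathbb R^n$. All the mappings $q+F$ have the selection property if and only if
$$F(x)=E^\top G(Ex)+a$$
for a matrix $E$, a vector $a$ and a continuous strictly monotone mapping $G$.

*Proof.* For a mapping of this form, $d^\top F$ is either constant or strictly increasing along $d$. So no $q+F$ has a reversal, and Proposition 7.1(b) applies.

Conversely, by the same proposition $F$ is monotone and no $q+F$ has a reversal. Let $V$ be the subspace of vectors $d$ for which $d^\top F$ is constant on $\mathbb R^n$. We claim that
$$(F(y)-F(x))^\top(y-x)=0\ \Longrightarrow\ y-x\in V.\tag{7.1}$$

Translating and adding a constant, assume $x=0$ and $F(0)=0$, and write $d=y\ne0$. Then $d^\top F(sd)=0$ for $s\in[0,1]$ by monotonicity, and for all real $s$ by analyticity. Monotonicity between $z$ and $sd$ gives
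$$F(sd)^\top z\le F(z)^\top z-s\,d^\top F(z).$$
Taking for $z$ the coordinate vectors and their negatives shows that $F(sd)/s$ is bounded for $|s|\ge1$. Let $w_\pm$ be cluster points of $F(sd)/s$ as $s\to\pm\infty$. Then
$$w_+^\top z\le-d^\top F(z)\le w_-^\top z\qquad\forall z.$$
Hence $w_+=w_-=w$ and $d^\top F(z)=-w^\top z$, with $w^\top d=0$. If $w\ne0$, both signs of $d^\top F$ occur near every point of $\mathbb Rd$, which gives a reversal. So $w=0$, and (7.1) is proved.

For $v\in V$, monotonicity between $x+\varepsilon h$ and $x+v$ gives $(F(x+\varepsilon h)-F(x+v))^\top h\ge0$ for all $h$ and $\varepsilon>0$. Letting $\varepsilon\downarrow0$ yields $F(x+v)=F(x)$.

Let the rows of $E$ be an orthonormal basis of $V^\perp$. Let $a$ be the component of $F$ in $V$, which is constant, and put $G(u)\triangleq EF(E^\top u)$. Then $F(x)=E^\top G(Ex)+a$, and $G$ is strictly monotone by (7.1). □

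**Example 7.4 (Lipschitz selection without lower semicontinuity).** Let $n\ge2$, let $\pi(x)\triangleq x/\max(1,\|x\|)$ be the gradient of the Euclidean Huber function, and let $F=q+\pi$. Fix $d\in\mathbb S$ and put $\gamma=-q^\top d$. If $|\gamma|\ge1$, then $d^\top F$ does not take both signs. If $|\gamma|<1$, then
$$\mu(u)=\gamma\max\Big\{1,\ \|u\|/\sqrt{1-\gamma^2}\Big\}$$
is a Lipschitz threshold. So $S_A$ has a Lipschitz selection for every $q$ and every bounding $A$.

For $q=-e_1$, every point of $[e_1,2e_1]$ solves the VI on that segment. After a translation by $\varepsilon e_2$ with $\varepsilon\ne0$, only the far endpoint does. Thus the solution map is not lower semicontinuous.

**Example 7.5 (Co-coercivity is not sufficient).** On $\mathbb R^2\times\mathbb R^2$, let
$$F(x,y)=(\pi(x)-e_1,\ \pi(y)-e_1),\qquad d=(e_1,-e_1)/\sqrt2.$$
This is a Lipschitz gradient of a convex function, and is therefore co-coercive. At any point $(se_1,te_1)$ with $s,t>1$, perturbing $x$ along $e_2$ makes $d^\top F$ negative, while perturbing $y$ along $e_2$ makes it positive. So $F$ has a reversal, and $S_{A_d}$ has no continuous selection.

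## 8. Affine VIs with Varying Matrices

Let $F(x,c)=Q(c)x+q(c)$, where $Q$ and $q$ are continuous and every $Q(c)$ is positive semidefinite. For $d\in\mathbb S$, put
$$v_d(c)\triangleq\big(Q(c)^\top d,\ q(c)^\top d\big)\in\mathbb R^{n}\times\mathbb R.$$
Let $\mathcal L_d(\bar c)$ be the set of limits of $v_d(c^k)/\|v_d(c^k)\|$ over all sequences $c^k\to\bar c$ with $v_d(c^k)\neq0$. Constant sequences are allowed.

**Theorem 8.1.** The map $S_A$ has a continuous selection for every bounding $A$ if and only if, for all $d$ and $\bar c$, the set $\mathcal L_d(\bar c)$ either is empty or consists of one pair $(a,\gamma)$ satisfying $a=0$ or $a^\top d>0$.

*Proof.* We apply Theorem 6.4. Since $d^\top F(x,c)=v_d(c)^\top(x,1)$,
$$\{x:(x,\bar c)\in Z_d^\pm\}=\bigcup_{(a,\gamma)\in\mathcal L_d(\bar c)}\{x:\pm(a^\top x+\gamma)\ge0\}.\tag{8.1}$$
The inclusion from left to right follows by normalizing and passing to a subsequence. The other inclusion is clear at points where the inequality is strict. If $a^\top x+\gamma=0$, then $a\ne0$, and $x$ is a limit of such points.

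Under the stated condition, either one of the two sets in (8.1) is empty, or they are the two sides of a hyperplane with $a^\top d>0$. In neither case is there a reversal.

Conversely, suppose that the condition fails. Every element of $\mathcal L_d(\bar c)$ has $a^\top d\ge0$ by semidefiniteness, so there are two cases.

If some element has $a\ne0$ and $a^\top d=0$, its hyperplane contains a line parallel to $d$ and lies in both sets (8.1). This gives a reversal.

If there are two distinct elements $v$ and $v'$, the open cone $\{\zeta:v^\top\zeta>0>v'^\top\zeta\}$ contains $v-v'$. It therefore contains a vector with nonzero last coordinate. Dividing by that coordinate gives a point $x$ at which the two affine functions have strictly opposite signs. A neighborhood of $x$ lies in both sets (8.1), and again there is a reversal. □

The converse to [10, Theorem 5.6] follows.

**Corollary 8.2.** Let $Q$ be any square matrix and $q$ any vector. The mapping $x\mapsto Qx+q$ has the selection property if and only if $Q$ is psd+.

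*Proof.* If $d^\top Qd<0$, there is a reversal in the direction $d$. For positive semidefinite $Q$, the condition of Theorem 8.1 reads: $Q^\top d=0$ or $d^\top Qd>0$. □

**Example 8.3.** Let $Q(c)=Q_0+cQ_1$ for $c\ge0$, with $Q_0$ and $Q_1$ psd+ and $q$ constant. Where $v_d(\bar c)\ne0$, the condition of Theorem 8.1 holds because $Q(\bar c)$ is psd+. If $v_d(\bar c)=0$ with $\bar c>0$, then $v_d\equiv0$. If $v_d(0)=0$, then $v_d(c)=c\,(Q_1^\top d,0)$, and the condition holds because $Q_1$ is psd+. So, for every bounding $A$, a solution can be selected continuously in $(c,b)$, although the rank may drop at $c=0$.

In contrast, $Q(c)=\operatorname{diag}(c_1,c_2)$ with $c\in\mathbb R^2_+$ and $q=0$ fails the test at the origin for $d=(1,1)/\sqrt2$.

**Remark (Varying $A$).** Free rotation of the constraints leaves little room for nonuniqueness. Let $F$ be a fixed pseudomonotone mapping, and suppose that a selection is jointly continuous in $(b,A)$ on the family of all rotated boxes. Then $F$ vanishes on every solution set that contains more than one point.

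Otherwise such a set contains a nondegenerate segment $[x,y]$ on which $(y-x)^\top F=0$ and $h^\top F>0$ for some vector $h$. For $\varepsilon>0$, Lemma 5.1 forces the choice $x$ on $[x,y+\varepsilon h]$ and the choice $y$ on $[x+\varepsilon h,y]$. Letting $\varepsilon\downarrow0$ contradicts continuity.

## 9. Conclusion

For a continuous pseudomonotone family of mappings, the existence of continuous or Lipschitz solution selections on all polytopes with a varying right-hand side is decided on line segments. The resulting conditions involve only the signs of the functions $d^\top F$. They show that the structures found in [10] are essentially forced for affine and analytic mappings, and they also cover mappings and varying matrices outside those structures.

Three questions remain. We have not characterized the existence of a selection for one prescribed matrix $A$; Proposition 6.3 gives only a sufficient condition. The Lipschitz constant in Theorem 6.5 comes from a compactness argument and is not explicit. Finally, we do not know whether pseudomonotonicity can be dropped from Theorem 6.4 for mappings that have zeros.
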